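# Convex hulls of TU integer recourse models with independent right-hand sides: Counterexamples, exact conditions, and outerplanar matrices

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine when the α-approximation of a totally unimodular (TU) integer recourse function is its convex hull. For positive recourse costs and independent right-hand sides, this happens if and only if the marginal distributions satisfy a tail-sum inequality and all vertices of the approximation lie on its lattice. The second condition is not automatic: the sufficient conditions of Romeijnders and Van der Vlerk (2012) fail for a model with three rows and independent uniform right-hand sides. For a given complete TU recourse matrix, the vertex condition holds for all distributions and all cost vectors with a full-dimensional dual region exactly when the matrix comes from an outerplanar graph. Finally, for positive costs and independent right-hand sides supported on sufficiently long intervals, we characterize when any choice of independent right-hand sides turns the LP relaxation into the convex hull.

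**Keywords** Stochastic programming · Integer recourse · Convex hull · Total unimodularity

## 1 Introduction

Integer recourse models describe decisions that are corrected in indivisible steps after random data have been observed. Their expected cost is usually not convex, and its convex hull is the best convex lower bound available. This paper asks when that hull can be obtained by dropping integrality and changing the distribution of the data.

The model is

$$\min_x\{cx+Q(z): x\in X,\ Tx=z\},\qquad Q(z):=\mathbb E[v(\omega-z)],\quad z\in\mathbb R^m,$$

where $X$ is a polyhedron and

$$v(s):=\min_y\{qy: Wy\ge s,\ y\in\mathbb Z^{n}_+\}.$$

The convex hull $Q^{**}$ is the largest convex function below $Q$ on $\mathbb R^m$. Three assumptions are in force throughout.

(i) $W$ is TU, and the second-stage problem is feasible for every $s$.
(ii) The dual region $\Lambda:=\{\lambda\in\mathbb R^m_+:\lambda W\le q\}$ has nonempty interior.
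(iii) $\mathbb E|\omega|<\infty$.

Assumption (ii) holds whenever $q>0$, that is, whenever all costs are positive. We do not require $\omega$ to have a density.

For simple integer recourse ($W=I$), the hull was studied by Louveaux and Van der Vlerk (1993) and Klein Haneveld et al. (1995), and α-approximations by Klein Haneveld et al. (2006). Van der Vlerk (2004) claimed that a suitable α-approximation $Q_\alpha$ is the hull of every TU model. Romeijnders and Van der Vlerk (2012) refuted this. They restated the claim under a stochastic dominance condition, which covers independent uniform distributions.

Later work bounds the error of convex approximations. See Romeijnders et al. (2015, 2016b) for TU models, and Romeijnders et al. (2016a), Van Beesten and Romeijnders (2022) and Kryeziu (2026) for mixed-integer models. Such bounds do not decide whether an approximation is the hull. To our knowledge, the 2012 conditions have remained the most general criterion for that question.

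We show that these conditions are neither necessary nor sufficient, and we replace them by exact ones.

- Let $q>0$ and let $\omega$ have independent components. Then $Q_\alpha=Q^{**}$ if and only if a tail-sum condition (T) and a vertex condition (V) hold. If the support is wide enough, (V) is equivalent to unimodularity of the edge directions of $\Lambda$ (Theorem 2).
- This unimodularity holds for all $q$ satisfying (ii) if and only if $[W,-I]$ represents the cycle matroid of an outerplanar graph (Theorem 3).
- Let $q>0$ and let the $\omega_i$ be independent, with supports that are intervals of length at least $8m^2$. Then other independent right-hand sides can improve on α-approximations in producing the hull only in rows that split off as simple recourse (Theorem 4).

Along the way we find, for positive costs and independent $\omega_i$, the greatest lower bound obtainable from independent right-hand sides (Theorem 1).

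Two ingredients come from elsewhere. Comparing distributions one coordinate at a time in the increasing convex order is a standard method; see Müller and Stoyan (2002). The link between unimodular directions and integral vertices is due to Danilov and Koshevoy (2004) and Baldwin and Klemperer (2019). Proposition 2 adapts that link to recourse functions.

## 2 The α-approximation and the dominance condition

Put $A:=[W,-I]$, so that $\Lambda=\{\lambda:\lambda A\le(q,0)\}$. By (i), $\lambda A\le0$ implies $\lambda=0$, so $\Lambda$ is a polytope. Let

$$h(s):=\max_{\lambda\in\Lambda}\lambda s,\qquad \Lambda(s):=\{\lambda\in\Lambda:\lambda s=h(s)\}.$$

The function $h$ is convex, polyhedral and nondecreasing. Total unimodularity and LP duality give $v(s)=h(\lceil s\rceil)$. In particular $v$ is lower semicontinuous, and so is $Q$ by Fatou's lemma.

For an integrable random vector $\xi$, the *continuous recourse function* with right-hand side $\xi$ is

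$$R_\xi(z):=\mathbb E[h(\xi-z)].$$

**Definition 1** For $\beta\in\mathbb R$ let $\phi_{i,\beta}:=\lceil\omega_i-\beta\rceil+\beta$. For $\alpha\in\mathbb R^m$ let $\phi_\alpha:=(\phi_{1,\alpha_1},\dots,\phi_{m,\alpha_m})$. The *α-approximation* of $Q$ is $Q_\alpha:=R_{\phi_\alpha}$.

Since $\phi_\alpha$ depends only on $\alpha$ modulo $\mathbb Z^m$, we have

$$Q(z)=\mathbb E[h(\phi_z-z)],\qquad Q_\alpha=Q\ \text{ on }\alpha+\mathbb Z^m. \tag{1}$$

Let $F_i$ be the cdf of $\omega_i$, and let $F_{i,\beta}$ be its piecewise linear interpolant with knots $\beta+\mathbb Z$. We use the one-dimensional functions

$$\mathcal Q_i(t):=\mathbb E\lceil\omega_i-t\rceil^+=\sum_{k\ge0}\{1-F_i(t+k)\},\qquad 
\mathcal Q_{i,\beta}(t):=\mathbb E(\phi_{i,\beta}-t)^+=\sum_{k\ge0}\{1-F_{i,\beta}(t+k)\}. \tag{2}$$

The second is the linear interpolant of the first on $\beta+\mathbb Z$.

Corollary 1 of Romeijnders and Van der Vlerk (2012) asserts that $Q_\alpha=Q^{**}$ if each $\alpha_i$ minimizes $\beta\mapsto\mathbb E\phi_{i,\beta}$ and

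$$F_i\le F_{i,\alpha_i},\qquad i=1,\dots,m. \tag{3}$$

The minimizing property in fact follows from (3). Their Corollary 2 applies this to independent $\omega_i$ that are uniform on $[a_i,b_i]$, with $\alpha_i\equiv b_i$ modulo 1. Condition (3) does hold in that case, because $F_i$ is convex up to $b_i$ and constant afterwards.

We also need the edges of $\Lambda$. Let $D$ be the set of primitive integer vectors parallel to an edge. For an edge with direction $d\in D$, choose independent columns $B_1,\dots,B_{m-1}$ of $A$ whose constraints are tight on it. Add a column $B_m$ of $A$ to obtain a nonsingular matrix $B$, which we call an *edge basis*. Since $A$ is TU:

- $B^{-1}$ has entries in $\{0,\pm1\}$, and its last row is $\pm d$;
- the edge lies in $\Lambda(s)$ for every nonnegative combination $s$ of $B_1,\dots,B_{m-1}$.

## 3 Why dominance does not suffice

We call $z$ a *vertex* of a convex function $G$ if $G$ is not affine on any nondegenerate segment with midpoint $z$. Equivalently, $(z,G(z))$ is an extreme point of the epigraph of $G$.

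### 3.1 Counterexamples

*Example 1* Let $\omega$ be uniform on $[-1,1]^3$, let $\alpha=0$, and take

$$W=\begin{pmatrix}1&0&1\\1&1&1\\0&1&1\end{pmatrix},\qquad q=(2,2,3).$$

The ones in each column are consecutive, so $W$ is TU. Listing the extreme points of $\Lambda$ gives

$$h(s)=\max\{0,\ 2s_1,\ 2s_2,\ 2s_3,\ 2s_1+s_3,\ s_1+2s_3,\ s_1+s_2+s_3\}.$$

The vector $\phi_0$ is uniform on $\{0,1\}^3$. Let $z=(\frac12,0,\frac12)$. For $s=(0,0,0)$, $(1,0,1)$ and $(1,1,1)$, the face $\Lambda(s-z)$ is an edge, with respective directions

$$d^1=(0,1,0),\qquad d^2=(1,0,-1),\qquad d^3=(1,-1,1).$$

Their determinant is $-2$. Hence, for $u\ne0$,

$$Q_0(z+u)+Q_0(z-u)-2Q_0(z)\ge\tfrac18\sum_{k=1}^3|d^ku|>0,$$

and $z$ is a vertex of $Q_0$. Averaging over the eight outcomes,

$$Q_0(z)=\tfrac18\left(0+1+1+\tfrac32+4\cdot2\right)=\tfrac{23}{16}.$$

The first and third components of $\lceil\omega-z\rceil$ equal $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Conditioning on the second component gives

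$$Q(z)=\tfrac12\cdot\tfrac{15}{16}+\tfrac12\cdot\tfrac{33}{16}=\tfrac{24}{16}.$$

By Lemma 1(a) below, $Q$ and $Q^{**}$ agree at the vertices of $Q^{**}$. Thus $Q_0\ne Q^{**}$, and both corollaries quoted in Section 2 are false as stated.

*Example 2* Let $W=(1,1)^\top$ and $q=1$, so that $h(s)=\max\{0,s_1,s_2\}$. Let $\omega$ be uniform on

$$\big((0,\tfrac12]\times(0,1]\big)\cup\big((\tfrac12,1]\times(1,2]\big).$$

Both marginals are uniform and satisfy (3) with $\alpha=0$. Nevertheless $Q_0(\frac12,1)=\frac34>\frac12=Q(\frac12,1)$. Without independence, (3) does not even give a lower bound.

### 3.2 The role of the vertices

The argument of Van der Vlerk (2004), which the 2012 corollaries reuse, takes for granted that all vertices of $Q_\alpha$ lie in $\alpha+\mathbb Z^m$. This is the step that fails in Example 1. The next two lemmas explain why vertices matter and where they are.

Call $G:\mathbb R^m\to\mathbb R$ *admissible* if $G(z)-h(-z)$ is bounded. The functions $Q$, $Q^{**}$ and $R_\xi$ are admissible. The following facts from convex analysis also apply in dimension one with $h(t)=t^+$.

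**Lemma 1** *Let $G$ and $G'$ be admissible.*

(a) *If $G$ is lower semicontinuous, then $G=G^{**}$ at every vertex of $G^{**}$.*

(b) *If $G$ and $G'$ are convex and $G'\le G$ at every vertex of $G$, then $G'\le G$ everywhere.*

*Proof* (a) The set $K:=\operatorname{epi}G^{**}$ is the closed convex hull of the closed set $\operatorname{epi}G$. Suppose that an extreme point $p$ of $K$ is the center of a closed ball that misses $\operatorname{epi}G$. Let $Y$ be the intersection of $K$ with the boundary of this ball. The compact set $\operatorname{conv}Y$ does not contain $p$, so some affine function $\ell$ has $\ell(p)=0$ and $\ell\ge1$ on $Y$. Every segment from $p$ to $\operatorname{epi}G$ meets $Y$. Hence $\ell\ge1$ on $\operatorname{epi}G$, and so on $K$, a contradiction.

(b) Both epigraphs have the epigraph of $z\mapsto h(-z)$ as their recession cone. By (ii), this cone contains no line. A closed convex set without lines is the sum of its recession cone and the convex hull of its extreme points (Rockafellar 1970, Theorem 18.5). Hence $\operatorname{epi}G\subseteq\operatorname{epi}G'$. ∎

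**Lemma 2** *Let $\xi$ be integrable with support $S$. Let $D(z)\subseteq D$ consist of the directions of the edges that lie in $\Lambda(s-z)$ for some $s\in S$. If $D(z)$ spans $\mathbb R^m$, then $z$ is a vertex of $R_\xi$. The converse holds if $S\subseteq\alpha+\mathbb Z^m$.*

*Proof* Suppose that $R_\xi$ is affine on $[z-u,z+u]$. The continuous nonnegative function

$$s\mapsto h(s-z+u)+h(s-z-u)-2h(s-z)$$

has expectation zero at $s=\xi$, so it vanishes on $S$. Its value at $s$ is at least $|(\lambda-\lambda')u|$ for all $\lambda,\lambda'\in\Lambda(s-z)$. Thus $u$ is orthogonal to $D(z)$, which proves the first claim.

Now let $S\subseteq\alpha+\mathbb Z^m$, and let $u\neq0$ be orthogonal to $D(z)$. The numbers $d(s-z)$ with $d\in D$ and $s\in S$ lie in finitely many cosets of $\mathbb Z$. After scaling $u$, we therefore have $|du|\le|d(s-z)|$ whenever $d(s-z)\ne0$.

Fix $s\in S$ and an extreme point $\lambda$ of $\Lambda(s-z)$. An edge of $\Lambda$ leaving $\lambda$ in direction $d$ satisfies either $d(s-z)<0$, or $d(s-z)=0$ and $d\in D(z)$. In both cases $d(s-z\pm u)\le0$, so $\lambda\in\Lambda(s-z\pm u)$. Thus $h(s-\cdot)$ is affine on $[z-u,z+u]$ for every $s\in S$, and $z$ is not a vertex. ∎

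## 4 Necessary and sufficient conditions

We work with three conditions.

**(T)** For every $i$ and every $t\in\mathbb R$, $\ \sum_{k\ge0}\{F_{i,\alpha_i}(t+k)-F_i(t+k)\}\ge0$.

**(V)** Every vertex of $Q_\alpha$ lies in $\alpha+\mathbb Z^m$.

**(U)** Any $m$ linearly independent vectors of $D$ have determinant $\pm1$.

We write (T$_i$) for the condition on component $i$. By (2), it says that $\mathcal Q_{i,\alpha_i}\le\mathcal Q_i$. Condition (3) requires every term of the sum to be nonnegative, and this is strictly stronger.

*Example 3* Let $m=1$, and let $\omega$ have density 1 on $(0,\frac12]\cup(\frac32,2]$. For $\alpha=0$, the sum in (T) equals $\frac12\min\{t-1,2-t\}$ on $[1,2]$ and zero elsewhere. So (T) holds. However, (3) fails at $t=\frac12$ for $\alpha=0$, and at $t=2$ for every $\alpha\in(0,1)$.

### 4.1 Lower bounds

For integrable random variables, write $X\preceq Y$ if $\mathbb E(X-t)^+\le\mathbb E(Y-t)^+$ for all $t$. This is the increasing convex order.

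**Lemma 3** *Let $X\preceq Y$, and let $g:\mathbb R\to\mathbb R$ be convex, polyhedral and nondecreasing. Then $\mathbb Eg(X)\le\mathbb Eg(Y)$. If equality holds and $Y\in\beta+\mathbb Z$ almost surely, then every kink of $g$ in the support of $X$ lies in $\beta+\mathbb Z$.*

*Proof* Write $g(t)=c+b_0t+\sum_{r\ge1} b_r(t-t_r)^+$, with $b_0\ge0$ and with $b_r>0$ at the kinks $t_r$. The function $\delta(t):=\mathbb E(Y-t)^+-\mathbb E(X-t)^+$ is nonnegative and tends to $\mathbb EY-\mathbb EX$ as $t\to-\infty$. Therefore

$$\mathbb Eg(Y)-\mathbb Eg(X)\ge\sum_{r\ge1} b_r\delta(t_r)\ge0.$$

In case of equality, $\delta(t_r)=0$ for all $r$. If $t_r\notin\beta+\mathbb Z$, then $\mathbb E(Y-t)^+$ is affine near $t_r$, so $\delta$ is concave there. Being nonnegative with an interior zero, $\delta$ vanishes near $t_r$. Then $\mathbb E(X-t)^+$ is affine near $t_r$, so $t_r$ is outside the support of $X$. ∎

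The next lemma represents a one-dimensional hull as a continuous recourse function. This idea goes back to Klein Haneveld et al. (1995).

**Lemma 4** *There is an integrable $\psi_i$ with $\mathbb E(\psi_i-t)^+=\mathcal Q_i^{**}(t)$ for all $t$. It satisfies $\psi_i\preceq\phi_{i,\beta}$ for every $\beta$. Condition (T$_i$) holds if and only if $\psi_i$ and $\phi_{i,\alpha_i}$ have the same distribution.*

*Proof* The function $\mathcal Q_i^{**}$ lies between $\mathbb E(\omega_i-t)^+$ and $\mathbb E(\omega_i+1-t)^+$. Hence it tends to zero at $+\infty$, and its right derivative increases from $-1$ to $0$. Let $\mathbb P\{\psi_i>t\}$ be minus this derivative. Integration gives the formula. Moreover, $\psi_i$ is integrable because $\mathcal Q_i^{**}(t)+t$ stays bounded as $t\to-\infty$.

A convex function below $\mathcal Q_i$ lies below each linear interpolant of $\mathcal Q_i$. Thus $\mathcal Q_i^{**}\le\mathcal Q_{i,\beta}$. Finally, the convex function $\mathcal Q_{i,\alpha_i}$ lies below $\mathcal Q_i$ if and only if it lies below $\mathcal Q_i^{**}$, in which case the two are equal. ∎

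Let $\psi:=(\psi_1,\dots,\psi_m)$ have independent components and be independent of $\omega$.

**Theorem 1** *Let $\xi$ be an integrable random vector.*

(a) *If $\omega$ and $\xi$ each have independent components and $\xi_i\preceq\psi_i$ for all $i$, then $R_\xi\le R_\psi\le Q$.*

(b) *If $q>0$ and $R_\xi\le Q$, then $\xi_i\preceq\psi_i$ for all $i$. No independence is needed here.*

*Proof* (a) Start from (1) and replace $\phi_{i,z_i}$ by $\psi_i$, one component at a time. Conditionally on the other components, Lemmas 3 and 4 show that no step increases the expectation. Hence $R_\psi(z)\le Q(z)$. The same argument gives $R_\xi\le R_\psi$.

(b) Since $q>0$, the polytope $\Lambda$ meets the $i$th coordinate axis in an edge $[0,\gamma_i]e_i$ with $\gamma_i>0$. As the integer $N$ tends to infinity, $h(s-N\sum_{j\ne i}e_j)$ decreases to $\gamma_is_i^+$. Evaluate $R_\xi\le Q$ at $z=te_i+N\sum_{j\ne i}e_j$. Dominated convergence yields $\mathbb E(\xi_i-t)^+\le\mathcal Q_i(t)$ for all $t$. The left side is convex, so it is at most $\mathcal Q_i^{**}(t)$. ∎

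So for positive costs and independent $\omega_i$, the function $R_\psi$ is the greatest lower bound among all $R_\xi$ with independent $\xi_i$. It is valid whether or not (T) holds.

### 4.2 The convex hull

The first proposition allows dependence and costs of either sign. It is a corrected and strengthened form of the dominance criterion.

**Proposition 1** *Suppose that, for every $i$, the conditional distribution of $\omega_i$ given the other components $\omega_{-i}$ satisfies (T$_i$) almost surely. Then $Q_\alpha\le Q$, and*

$$Q_\alpha(z)<Q(z)\quad\text{at every vertex }z\notin\alpha+\mathbb Z^m\text{ of }Q_\alpha.$$

*Moreover, $Q_\alpha=Q^{**}$ if and only if (V) holds.*

*Proof* By Lemma 4, conditionally on $\omega_{-i}$ we have $\phi_{i,\alpha_i}\preceq\phi_{i,z_i}$. In (1), replace $\phi_{i,z_i}$ by $\phi_{i,\alpha_i}$, one component at a time and in any order. When component $i$ is replaced, the other arguments of $h$ are functions of $\omega_{-i}$. By Lemma 3 the expectation does not increase, so $Q_\alpha(z)\le Q(z)$.

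Let $z$ be a vertex with $z_i\notin\alpha_i+\mathbb Z$. By Lemma 2, there is an atom $s$ of $\phi_\alpha$ such that $\Lambda(s-z)$ contains an edge whose direction has $d_i\ne0$. Consequently

$$g(t):=h\big((t,s_{-i})-z\big)$$

has a kink at $s_i$; here $t$ occupies position $i$. Replace component $i$ last. With positive probability, $\omega_{-i}$ is such that $(\phi_\alpha)_{-i}=s_{-i}$ and $s_i$ is a conditional atom of $\phi_{i,\alpha_i}$. On this event Lemma 3 gives a strict decrease, because $s_i\notin z_i+\mathbb Z$. Thus $Q_\alpha(z)<Q(z)$.

If (V) fails, Lemma 1(a) now shows that $Q_\alpha\ne Q^{**}$. If (V) holds, then $Q^{**}\le Q=Q_\alpha$ at all vertices of $Q_\alpha$, by (1). Lemma 1(b) gives $Q^{**}\le Q_\alpha$. The reverse inequality holds because $Q_\alpha$ is a convex lower bound. ∎

We say that $\phi_\alpha$ has *wide support* if there is a point $\bar s\in\alpha+\mathbb Z^m$ such that $\bar s+l$ is an atom for every $l\in\mathbb Z^m$ with $\|l\|_\infty\le m-1$.

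**Proposition 2** *Condition (U) implies (V). If $\phi_\alpha$ has wide support, then (V) implies (U).*

*Proof* At a vertex $z$ of $Q_\alpha$, the set $D(z)$ contains $m$ independent vectors. Each satisfies $d(s-z)=0$ for some $s\in\alpha+\mathbb Z^m$, so $d(z-\alpha)\in\mathbb Z$. Under (U), this forces $z-\alpha\in\mathbb Z^m$.

Conversely, let $d^1,\dots,d^m\in D$ have determinant of absolute value at least 2. Then some nonzero $x\in[0,1)^m$ satisfies $d^kx\in\mathbb Z$ for all $k$. Fix $k$, take an edge basis $B$ for $d^k$, and put $\theta:=B^{-1}x$ and $l:=B\lceil\theta\rceil\in\mathbb Z^m$. Since $\theta_m=\pm d^kx$ is an integer,

$$l-x=\sum_{r<m}(\lceil\theta_r\rceil-\theta_r)B_r.$$

Hence the edge lies in $\Lambda(l-x)$. Also $\|l-x\|_\infty\le m-1$, which implies $\|l\|_\infty\le m-1$. So $\bar s+l$ is an atom, and $d^k\in D(\bar s+x)$. This holds for every $k$. By Lemma 2, $\bar s+x$ is a vertex outside $\alpha+\mathbb Z^m$. ∎

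**Theorem 2** *Let $q>0$, let $\omega$ have independent components, and let $\alpha\in\mathbb R^m$.*

(a) *$Q_\alpha\le Q$ if and only if (T) holds.*

(b) *$Q_\alpha=Q^{**}$ if and only if (T) and (V) hold.*

(c) *If $\phi_\alpha$ has wide support, then $Q_\alpha=Q^{**}$ if and only if (T) and (U) hold.*

*Proof* If $Q_\alpha\le Q$, Theorem 1(b) gives $\mathcal Q_{i,\alpha_i}\le\mathcal Q_i$ for all $i$, which is (T). Conversely, (T) and independence give the hypothesis of Proposition 1. This proves (a) and (b). Part (c) follows from Proposition 2. ∎

Propositions 1 and 2 also settle the uniform case, without any sign restriction on $q$.

**Corollary 1** *Let the $\omega_i$ be independent and uniform on $[a_i,b_i]$, and let $\alpha=b$. If (U) holds, then $Q_\alpha=Q^{**}$. If $b_i-a_i\ge2m-1$ for all $i$, then (U) is also necessary.*

## 5 Outerplanar recourse matrices

We next identify the matrices for which (U) holds regardless of the costs. A graph is *outerplanar* if its nodes can be placed on a circle so that its edges become noncrossing chords. Loops and parallel edges are allowed. We call $W$ *outerplanar* if the column matroid $M$ of $A=[W,-I]$ is the cycle matroid of such a graph.

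**Theorem 3** *Let $W$ satisfy (i), and let $q$ range over all vectors, of any sign pattern, that satisfy (ii). The following are equivalent.*

(a) *$W$ is outerplanar.*

(b) *(U) holds for every $q$.*

(c) *$Q_\alpha=Q^{**}$ for every $q$, every $\omega$ with independent components, and every $\alpha$ satisfying (T).*

(d) *$Q_0=Q^{**}$ for every $q$ when $\omega$ is uniform on $[0,2m-1]^m$.*

The proof uses four classical facts.

1. Two TU matrices with the same support differ by sign changes of rows and columns (Camion's theorem; see Oxley 2011).
2. A binary matroid without an $M(K_4)$ minor is graphic (see Oxley 2011).
3. A graph is outerplanar if and only if it has neither $K_4$ nor $K_{2,3}$ as a minor (Chartrand and Harary 1967).
4. A strongly connected digraph on at least two nodes, in which every two nodes are adjacent, has a directed Hamilton cycle (see Bang-Jensen and Gutin 2009).

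Fact 1 has the following consequence. Let a TU matrix of full row rank, with columns $a_e$, represent the cycle matroid of a connected graph. Bring this matrix and a reduced incidence matrix of the graph into standard form with respect to the same spanning tree. The resulting matrices are TU and have the same support. Hence, after a change of coordinates that preserves the integer lattice,

$$\lambda a_e=p_{\mathrm{head}(e)}-p_{\mathrm{tail}(e)} \tag{4}$$

for some orientation of the graph. Here $p$ ranges over the node potentials that vanish at a chosen root.

If $\lambda a_e\le0$ for all $e$ forces $\lambda=0$, this orientation is strongly connected. Otherwise the indicator of a proper nonempty node set without entering arcs, normalized at the root, would be a nonzero solution.

*Proof of Theorem 3* Propositions 1 and 2 show that (b), (c) and (d) are equivalent.

*(a) implies (b).* We may take the outerplanar graph to be connected, by identifying one node from each component. Number the nodes $0,\dots,m$ around the circle and use (4) with root 0.

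The arcs that are tight on an edge of $\Lambda$ have rank $m-1$. So they form a spanning subgraph with exactly two components. Up to sign, the edge direction is the indicator vector of the component that does not contain 0.

The two components cannot interlace on the circle, since paths in them would then cross. Every edge direction is therefore, up to sign, the indicator of an interval in $\{1,\dots,m\}$. A matrix of such vectors is TU, so (U) holds.

*(b) implies (a).* Suppose that $W$ is not outerplanar. Every polytope $P(c):=\{\lambda:\lambda A\le c\}$ is a translate of a dual region: translate it so that the bounds on the columns of $-I$ become zero. It thus suffices to find a full-dimensional $P(c)$ that violates (U).

We first reduce to contractions. Let $E$ be an independent set of columns, put $c_e=0$ on $E$, and let

$$L:=\{\lambda:\lambda a_e=0,\ e\in E\}.$$

Then $P(c)\cap L$ is a face of $P(c)$. Pivoting on $E$ shows that, in a basis of the lattice $L\cap\mathbb Z^m$, the other constraints are given by a TU matrix representing $M/E$. Their homogeneous system again has only the zero solution.

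It is enough to choose the remaining bounds so that

- some point of $L$ satisfies all constraints outside $E$ strictly, and
- the face has $\dim L$ edge directions with determinant $\pm2$ in this lattice basis.

The first property makes $P(c)$ full-dimensional, because $E$ is independent. The second contradicts (U). Indeed, under (U) these directions would extend to a basis of $\mathbb Z^m$, and would then generate $L\cap\mathbb Z^m$.

*Case 1: $M$ has an $M(K_4)$ minor.* Choose $E$ so that $M/E$ has rank 3 and contains $M(K_4)$ as a restriction. The only larger simple binary matroid of rank 3 is the Fano matroid, which is not regular. So $M/E$ is the cycle matroid of a graph on four pairwise adjacent nodes.

The orientation in (4) is strongly connected. By Fact 4 it contains a directed 4-cycle. Choose one arc on each diagonal. Their tails are neighbors on the cycle, so we can label the nodes to obtain the arcs

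$$0\to3\to2\to1\to0,\qquad 0\to2,\qquad 1\to3.$$

In the coordinates $\lambda_k=p_k-p_{k-1}$, these six arcs give exactly the left-hand sides of the constraints of $\Lambda$ in Example 1. Give them the bounds of that example, and make all other bounds large. The face is then the polytope of Example 1, which has edge directions with determinant $-2$.

*Case 2: $M$ has no $M(K_4)$ minor.* By Facts 2 and 3, $M$ is the cycle matroid of a connected graph with a $K_{2,3}$ minor and no $K_4$ minor. Enlarge the five branch sets until they cover all nodes, and let $E$ consist of a spanning tree of each.

Contraction gives a strongly connected digraph on nodes $a,b,u_1,u_2,u_3$, with each $u_k$ adjacent to both $a$ and $b$. No two $u_k$ are adjacent, since that would give a $K_4$ minor. Each $u_k$ has an entering and a leaving arc. Therefore it lies on a path $a\to u_k\to b$ or $b\to u_k\to a$.

Give the six arcs of three such paths the bound 1, and all other arcs the bound 5. Put $p_a=0$, $p_b=t$ and $p_{u_k}=x_k$. For $|t|<1$, the only constraints that matter are, for each $k$,

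$$t-1\le x_k\le1\qquad\text{or}\qquad-1\le x_k\le t+1,$$

according to the direction of the path. The origin satisfies all constraints outside $E$ strictly.

Each $x_k$ has one constant bound and one bound that moves with $t$. Fixing each $x_k$ at either bound and varying $t$ traces part of an edge. So every vector $(1,\varepsilon)$ with $\varepsilon\in\{0,1\}^3$ is an edge direction. The four with $\varepsilon_1+\varepsilon_2+\varepsilon_3$ even have determinant $\pm2$. ∎

Every $W$ satisfying (i) with at most two rows is outerplanar. Example 1 therefore has the fewest rows possible. There are outerplanar matrices in every dimension. Examples are matrices with columns among $e_i$ and $\pm(e_i-e_{i+1})$, which model transshipment along a line, and matrices whose columns are indicators of pairwise nested or disjoint intervals.

## 6 Other distributions and other right-hand sides

Romeijnders and Van der Vlerk (2012, Lemma 3) show, for simple integer recourse, that the lower bound fails when the density has a strictly decreasing right tail. The following result applies to all models with positive costs.

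**Corollary 2** *Let $\omega_i$ have a density $f$ of bounded variation with $f(t-)\le f(t+)$ for all $t$. Then (T$_i$) fails for every $\alpha_i$. If $q>0$, no α-approximation is a lower bound for $Q$, whatever the joint distribution.*

*Proof* Bounded variation gives $\sum_{k\in\mathbb Z}\sup_{[k,k+1]}f<\infty$. By (2) and dominated convergence, the left and right derivatives of $\mathcal Q_i$ at $t$ are

$$-\sum_{k\ge0}f((t+k)-)\qquad\text{and}\qquad-\sum_{k\ge0}f((t+k)+).$$

So the right derivative never exceeds the left one. Under (T$_i$), however, $\mathcal Q_{i,\alpha_i}$ touches $\mathcal Q_i$ from below at an atom of $\phi_{i,\alpha_i}$, where it has a convex kink. This forces the right derivative of $\mathcal Q_i$ to exceed the left one. The last claim follows from Theorem 1(b). ∎

This covers normal, lognormal, exponential and triangular densities. One may hope that a different right-hand side, such as $\psi$, gives the hull for them. We now decide this question for independent components with long interval supports.

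Call row $i$ *coupled* if some $d\in D$ has $d_i\ne0$ and $d\ne\pm e_i$.

**Theorem 4** *Let $q>0$. Let the $\omega_i$ be independent, and let the support of each be an interval, possibly unbounded, of length at least $8m^2$. The following are equivalent.*

(a) *$Q^{**}=R_\xi$ for some integrable $\xi$ with independent components.*

(b) *(U) holds, and every coupled row $i$ satisfies (T$_i$) for some $\alpha_i$.*

*In that case $Q^{**}=R_\psi$.*

*Proof* By Theorem 1, statement (a) is equivalent to $Q^{**}=R_\psi$.

*Step 1: uncoupled rows split off.* An extreme point of $\Lambda$ lies in $\Lambda(s)$ if and only if $ds\le0$ for all edge directions $d$ leaving it. If row $i$ is uncoupled, this test depends on $s_i$ only through its sign. Hence $h$ is affine in $s_i$ on each half-line, with slopes $\min_\Lambda\lambda_i=0$ and $\gamma:=\max_\Lambda\lambda_i$. That is,

$$h(s)=h(0,s_{-i})+\gamma s_i^+.$$

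So $\Lambda$ is the product of $[0,\gamma]$ and the dual region of the model without row $i$. Both $Q^{**}$ and $R_\psi$ are the sum of $\gamma\mathcal Q_i^{**}(z_i)$ and the corresponding function of that smaller model. Deleting the row affects neither (U) nor the coupling of other rows.

If no coupled rows exist, both statements hold. We may therefore assume that all rows are coupled. Then (b) implies (a), by Theorem 2(b) and Proposition 2. From now on assume $Q^{**}=R_\psi$.

*Step 2: the support of $\psi$.* The support $S_k$ of $\psi_k$ is the set of vertices of $\mathcal Q_k^{**}$. By Lemma 1(a), $\mathcal Q_k^{**}=\mathcal Q_k$ on $S_k$. Let $-\sigma$ be a subgradient of $\mathcal Q_k^{**}$ at $a\in S_k$. Comparing the values at $a$ and $a\pm1$ and using (2), we get

$$\mathbb P\{\omega_k>a\}\le\sigma\le\mathbb P\{\omega_k>a-1\}. \tag{5}$$

If $a<b$ are consecutive points of $S_k$, they share a subgradient with $0<\sigma<1$. Then (5) gives

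$$\mathbb P\{\omega_k>a\}\le\sigma\le\mathbb P\{\omega_k>b-1\}.$$

Since the support of $\omega_k$ is an interval, this forces $b-a\le1$.

If $S_k$ has a maximum $b$, then (5) with $\sigma=0$ gives $\omega_k\le b$ almost surely. If it has a minimum $a$, then $\sigma=1$ gives $\omega_k>a-1$ almost surely. Consequently $J_k:=\operatorname{conv}S_k$ has length at least $8m^2-1$, and every point of $J_k$ is within distance 1 of $S_k$.

*Step 3: construction of a vertex.* Suppose that $S_i$ is not contained in a coset of $\mathbb Z$. By Step 2 it then contains points $a,b$ with $0<b-a<1$. Take $d\in D$ and $j\ne i$ with $d_id_j\ne0$. Let $B$ be an edge basis for $d$, and put

$$w:=4m\sum_{r<m}B_r.$$

Then $dw=0$ and $\|w\|_\infty\le4m(m-1)$. We choose $s\in S:=\prod_kS_k$ and $z\in\mathbb R^m$ as follows.

- For $k\notin\{i,j\}$, choose $s_k,z_k\in S_k$ with $|s_k-z_k-w_k|\le2$. Step 2 makes this possible.
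- Since $J_i$ is longer than $2|w_i|$, it contains $a+w_i$ or $a-w_i$. Choose $e\in S_i$ within distance 1 of that point, and $a'\in\{a,b\}$ with $e-a'\notin\mathbb Z$. Put $(z_i,s_i)=(a',e)$ in the first case and $(z_i,s_i)=(e,a')$ in the second. Then $|s_i-z_i-w_i|\le2$ and $s_i-z_i\notin\mathbb Z$.
- Choose $s_j,s_j'\in S_j$ with $s_j-s_j'\ge4m^2$, and define $z_j$ by $d(s-z)=0$.

The vector $x:=s-z-w$ satisfies $dx=0$. Hence $|x_j|\le2(m-1)$ and $\|x\|_1\le4(m-1)$. So $\theta:=B^{-1}x$ has $\theta_m=0$ and $\|\theta\|_\infty<4m$. It follows that

$$s-z=\sum_{r<m}(4m+\theta_r)B_r$$

is a nonnegative combination. Thus $\Lambda(s-z)$ contains an edge with direction $d$.

Moreover, $s_j-z_j\le4m(m-1)+2(m-1)<4m^2$, so $s_j'<z_j$. The point $s':=(s_j',z_{-j})$ belongs to $S$, and

$$\Lambda(s'-z)=\{\lambda\in\Lambda:\lambda_j=0\}.$$

Because $q>0$, this face has edges in all directions $e_k$ with $k\ne j$. Together with $d$, these span $\mathbb R^m$. By Lemma 2, $z$ is a vertex of $R_\psi=Q^{**}$. Lemma 1(a) gives $Q(z)=R_\psi(z)$.

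*Step 4: a contradiction.* For $y\in\mathbb R^{m-1}$ put

$$g_y(t):=h\big((t,y)-z\big),\qquad \Delta(y):=\mathbb Eg_y(\phi_{i,z_i})-\mathbb Eg_y(\psi_i),$$

with $t$ in position $i$. The function $\Delta$ is continuous, and it is nonnegative by Lemmas 3 and 4. Replacing component $i$ last in the proof of Theorem 1(a) shows that

$$\mathbb E\Delta(\psi_{-i})\le Q(z)-R_\psi(z)=0.$$

So $\Delta$ vanishes on the support of $\psi_{-i}$, and in particular at $s_{-i}$. Since $d_i\ne0$, the function $g_{s_{-i}}$ has a kink at $s_i\in S_i$. Lemma 3 gives $s_i\in z_i+\mathbb Z$, contrary to the construction.

*Step 5: conclusion.* For each $i$ we now have $S_i\subseteq\alpha_i+\mathbb Z$ for some $\alpha_i$. On $S_i$, the functions $\mathcal Q_{i,\alpha_i}$, $\mathcal Q_i$ and $\mathcal Q_i^{**}$ agree. Lemma 1(b) yields $\mathcal Q_{i,\alpha_i}\le\mathcal Q_i^{**}$, so (T$_i$) holds. By Lemma 4, $Q_\alpha=R_\psi=Q^{**}$. The support assumption gives $\phi_\alpha$ wide support, so (U) follows from Theorem 2(c). ∎

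**Corollary 3** *In the setting of Theorem 4, suppose that every $\omega_i$ has a density as in Corollary 2. Then $Q^{**}=R_\xi$ for some integrable $\xi$ with independent components if and only if $\Lambda$ is a box, that is, if and only if $v$ is a simple integer recourse value function.*

*Proof* By Corollary 2, condition (b) of Theorem 4 holds exactly when no row is coupled. By Step 1, this means that $\Lambda$ is a box. ∎

## 7 Discussion and open problems

For positive costs and independent right-hand sides, an α-approximation can miss the hull in exactly two ways. It may fail to be a lower bound, which depends only on the marginal distributions. Or it may have a vertex off its lattice, which for wide supports depends only on the edges of $\Lambda$. Outerplanarity excludes the second failure for all costs satisfying (ii). When the first failure occurs, $R_\psi$ is still a valid convex lower bound.

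Several questions remain open. For dependent components and $q>0$, the marginal condition (T) is necessary for the lower bound, and its conditional version is sufficient. Example 2 shows that these differ, and we have no exact criterion between them. The necessity of outerplanarity in Theorem 3 may use nonpositive costs, so a larger class of matrices might qualify if only $q>0$ is allowed. Finally, Theorem 4 does not treat dependent replacements $\xi$, and we have not tried to optimize the length $8m^2$.
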